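\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[margin=3.0cm,a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}[1]{\mathrm{Tr}[#1]}
\newcommand{\trbig}[1]{\mathrm{Tr}\bigl[#1\bigr]}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{The suboptimality ratio of projective measurements aligned\\
with the support of two states is one: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projective measurement can be used to steer a quantum state towards a target state.
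Suppose that both states are supported in an $r$-dimensional subspace of a finite-dimensional complex Hilbert space, and that the measurements have rank-one projectors.
Senen-Cerda proved that allowing only measurements aligned with the subspace lowers the best expected overlap with the target by a factor of at most $O(\log(r)^4)$, and conjectured that a constant factor suffices.
We give a one-page elementary proof that the factor is exactly one.
The proof turns any such measurement of the full space into an aligned one that does at least as well, by Gram--Schmidt orthogonalization followed by averaging over blocks of outcomes.
\end{abstract}

\section{Introduction}

Measuring a quantum system changes its state, so a projective measurement (PM) can serve as a control operation.
When the initial state $\rho$ and the target state $\tau$ occupy only a subspace $\cS$ of the ambient space $\cH$, it is natural to ask whether a measurement can profit from the unused dimensions.

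Let $\dim(\cH)=n$ and $\dim(\cS)=r$, and let $P(\cH)$ and $P(\cS)$ be the sets of rank-one PMs of these complex spaces.
If $\rho$ is measured with $\cP=(P_1,\ldots,P_n)$, the expected overlap of the outcome state with $\tau$ is $\sum_i\tr{\tau P_i\rho P_i}$.
Senen-Cerda \cite{senen} introduced the \emph{suboptimality ratio} $K_{n,r}$, the least number for which
\begin{equation}
\max_{\cP\in P(\cH)}\sum_{i=1}^{n}\tr{\tau P_i\rho P_i}
\leq K_{n,r}\max_{\cQ\in P(\cS)}\sum_{i=1}^{r}\tr{\tau Q_i\rho Q_i}
\end{equation}
holds for all states $\rho,\tau$ supported in $\cS$.
The main theorem of \cite{senen} is that, for a universal $c>0$,
\begin{equation}
K_{n,r}\leq c\log(r)^4\qquad\text{for all } n\geq r\geq 2.
\label{eqn:polylog}
\end{equation}
Supported by simulations, Section~5 of that paper conjectures that $K_{n,r}$ is bounded, and raises the possibility that it equals one.

We prove that
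\begin{equation}
K_{n,r}=1\qquad\text{for all } n\geq r\geq 1.
\label{eqn:one}
\end{equation}
This gives \eqref{eqn:polylog} with $c=\log(2)^{-4}$, and confirms the conjecture with the best possible constant.

The idea is to compare measurements through the \emph{partial sums} of their outcome probabilities.
Projecting a measurement basis onto $\cS$ and orthonormalizing it in order cannot lower any partial sum, for any state supported in $\cS$.
The objective is the inner product of two outcome distributions, and summation by parts shows that raising the partial sums of one of them does no harm when the other is nonincreasing.
We make the distribution of $\tau$ nonincreasing by sorting the outcomes at the start, and that of $\rho$ by averaging at the end.

\subsection{Related Literature}

The closest work is \cite{senen}, which contains the only earlier proof of \eqref{eqn:polylog} known to us.
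It projects the measurement basis onto $\cS$ to obtain a Parseval frame, and we take this first step from there.
It then uses a moment computation for random equipartitions of the frame, Gaussian randomization, matrix concentration, and complex interpolation.
The argument below needs none of these tools, and none of the lemmas of \cite{senen}.

The objective comes from quantum control.
Pechen, Il'in, Shuang and Rabitz \cite{pechen} solved the control problem for two-level systems.
Wang et al.\ \cite{wang} derived stationarity conditions in finite dimension and solved special cases.
As noted in \cite{senen}, their results show that alignment costs nothing when both states are pure.
Other ways to pass from generalized to projective measurements include the orthogonalization of nearly projective measurements \cite{delasalle} and simulation after adding noise \cite{kotowski}; we do not use them.

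Each of our ingredients has been used before.
Spekkens and Sipe \cite{spekkens} apply Gram--Schmidt to a sorted list of nonorthogonal vectors to prove a majorization relation between decompositions of a bipartite state, and Lemma~\ref{lem:gs} rests on the same mechanism.
Rico and \.Zyczkowski \cite{rico} compare measurements through partial sums of their operators.
The merging rule in Lemma~\ref{lem:avg} is the pool-adjacent-violators algorithm of isotonic regression \cite{ayer}.
That a Hermitian matrix has constant diagonal in some orthonormal basis is a special case of the Schur--Horn theorem \cite{horn}, for which we recall the usual Fourier construction.
Summation by parts is a standard device in majorization theory \cite{marshall}.
Our contribution is to combine them into a proof of \eqref{eqn:one}.

\section{Preliminaries}

We keep the notation of \cite{senen}, and write $[n]=\{1,\ldots,n\}$.
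Let $\cH$ be a complex Hilbert space of dimension $n$, and $D(\cH)$ its set of states, that is, positive semidefinite operators of trace one.
The set $P(\cH)$ consists of the tuples $\cP=(P_1,\ldots,P_n)$ with $P_i=\ket{u_i}\bra{u_i}$ for an orthonormal basis (ONB) $u_1,\ldots,u_n$ of $\cH$.
For Hermitian operators, $A\leq B$ means that $B-A$ is positive semidefinite.

\subsection{Procrustes problem for projective measurements}

Measuring $\rho\in D(\cH)$ with $\cP$ produces a random state $X(\cP,\rho)$, equal to $P_i$ with probability $\tr{\rho P_i}$.
Its mean, and the overlap of that mean with $\tau\in D(\cH)$, are
\begin{equation}
\cP[\rho]=\sum_{i=1}^{n}\tr{\rho P_i}P_i=\sum_{i=1}^{n}P_i\rho P_i,
\qquad
\trbig{\tau\cP[\rho]}=\sum_{i=1}^{n}\tr{\rho P_i}\,\tr{\tau P_i}.
\label{eqn:objective}
\end{equation}
The Procrustes problem asks for the PM that minimizes the mean squared Frobenius distance from $X(\cP,\rho)$ to $\tau$.
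Expanding the square gives
\begin{equation}
\mathbb{E}\bigl[\|\tau-X(\cP,\rho)\|_{\mathrm F}^2\bigr]
=1+\tr{\tau^2}-2\,\trbig{\tau\cP[\rho]},
\label{eqn:procrustes}
\end{equation}
so it amounts to maximizing the overlap.

\subsection{Restriction to aligned projective measurements}

Let $\cS\subseteq\cH$ be a subspace of dimension $r$, with orthogonal projector $\Pi$.
We extend operators on $\cS$ by zero on $\cS^\perp$, so that $D(\cS)$ is the set of states $\sigma$ with $\sigma=\Pi\sigma\Pi$.
Any $\cQ\in P(\cS)$ becomes a PM of $\cH$, called \emph{aligned}, once the projectors onto an ONB of $\cS^\perp$ are appended.
The appended outcomes have probability zero for states in $D(\cS)$. Hence, for $\rho,\tau\in D(\cS)$,
\begin{equation}
\max_{\cQ\in P(\cS)}\trbig{\tau\cQ[\rho]}\leq\max_{\cP\in P(\cH)}\trbig{\tau\cP[\rho]},
\label{eqn:easy}
\end{equation}
where both maxima exist by compactness.

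\section{Suboptimality ratio of projective measurements}

Our result is that \eqref{eqn:easy} is always an equality.

\begin{theorem}
\label{thm:main}
Let $\cS$ be an $r$-dimensional subspace of an $n$-dimensional complex Hilbert space $\cH$, where $n\geq r\geq1$, and let $\rho,\tau\in D(\cS)$.
For every $\cP\in P(\cH)$ there is a $\cQ\in P(\cS)$ with $\tr{\tau\cP[\rho]}\leq\tr{\tau\cQ[\rho]}$.
Consequently,
\begin{equation}
\max_{\cP\in P(\cH)}\trbig{\tau\cP[\rho]}=\max_{\cQ\in P(\cS)}\trbig{\tau\cQ[\rho]},
\label{eqn:main}
\end{equation}
and $K_{n,r}=1$.
\end{theorem}

Applying \eqref{eqn:procrustes} on $\cH$ and on $\cS$ replaces the approximation in \cite[Corollary~1]{senen} by an identity.

\begin{corollary}
For $\cS\subseteq\cH$ and $\rho,\tau\in D(\cS)$ as in Theorem~\ref{thm:main},
\begin{equation}
\min_{\cP\in P(\cH)}\mathbb{E}\bigl[\|\tau-X(\cP,\rho)\|_{\mathrm F}^2\bigr]
=\min_{\cQ\in P(\cS)}\mathbb{E}\bigl[\|\tau-X(\cQ,\rho)\|_{\mathrm F}^2\bigr].
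\end{equation}
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}

For $x,y\in\R^n$, write $x\preceq y$ if $\sum_{i\leq k}x_i\leq\sum_{i\leq k}y_i$ for every $k\in[n]$.
The entries are \emph{not} rearranged in this definition, and vectors of length $r$ are padded with $n-r$ zeros at the end.
The proof has three steps, carried out in Sections~\ref{sec:gs}--\ref{sec:combine}.
\begin{itemize}
\item[(i)] \emph{Orthogonalization.} From $\cP$ we build $\cE\in P(\cS)$ whose outcome distribution dominates that of $\cP$ in the order $\preceq$, for every state in $D(\cS)$.
\item[(ii)] \emph{Averaging.} We rotate $\cE$ within blocks of consecutive outcomes to obtain $\cQ\in P(\cS)$ under which the outcome distribution of $\rho$ is nonincreasing.
\item[(iii)] \emph{Combining the steps.} Two summations by parts compare $\cP$ with $\cQ$.
\end{itemize}

\subsection{Orthogonalization}
\label{sec:gs}

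\begin{lemma}
\label{lem:gs}
For every $\cP\in P(\cH)$ there is an $\cE=(E_1,\ldots,E_r)\in P(\cS)$ such that
\begin{equation}
\bigl(\tr{\sigma P_i}\bigr)_{i\in[n]}\preceq\bigl(\tr{\sigma E_i}\bigr)_{i\in[r]}
\qquad\text{for all }\sigma\in D(\cS).
\end{equation}
\end{lemma}

\begin{proof}
Write $P_i=\ket{u_i}\bra{u_i}$ and $v_i=\Pi u_i$.
Gram--Schmidt gives an ONB $e_1,\ldots,e_r$ of $\cS$ with $v_k\in\mathrm{span}(e_1,\ldots,e_k)$ for all $k\in[r]$.
(If $v_k$ is already in the span of $e_1,\ldots,e_{k-1}$, let $e_k$ be any unit vector of $\cS$ orthogonal to them.)
Put $E_i=\ket{e_i}\bra{e_i}$.
Fix $k\in[r]$ and let
\[
F=\sum_{i\leq k}E_i,
\qquad
G=\sum_{i\leq k}\ket{v_i}\bra{v_i}=\Pi\Bigl(\sum_{i\leq k}P_i\Bigr)\Pi\leq\mathds{1}_{\cH}.
\]
The projector $F$ fixes $v_1,\ldots,v_k$, so $G=FGF\leq F$.
Since $\sigma=\Pi\sigma\Pi\geq0$,
\[
\sum_{i\leq k}\tr{\sigma P_i}=\tr{\sigma G}\leq\tr{\sigma F}=\sum_{i\leq k}\tr{\sigma E_i}.
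\]
For $k>r$, the partial sum for $\cE$ equals $1$ and the one for $\cP$ is at most $1$.
\end{proof}

\subsection{Averaging}
\label{sec:avg}

\begin{lemma}
\label{lem:avg}
For every $\cE\in P(\cS)$ and $\rho\in D(\cS)$ there are $\cQ\in P(\cS)$ and numbers $q_1\geq\cdots\geq q_r\geq0$ such that
\begin{equation}
\bigl(\tr{\rho E_i}\bigr)_{i\in[r]}\preceq q
\qquad\text{and}\qquad
\cQ[\rho]=\sum_{i=1}^{r}q_iE_i.
\end{equation}
\end{lemma}

\begin{proof}
Let $x_i=\tr{\rho E_i}\geq 0$.
Given a partition of $[r]$ into intervals, let $q_i$ be the mean of $x$ over the interval containing $i$.
Start from singletons, so that $q=x$.
As long as some interval has a smaller mean than the next one, merge the two.
This raises $q$ on the left interval, lowers it on the right one, and preserves its sum over their union, so no partial sum of $q$ decreases.
After at most $r-1$ merges, $q$ is nonincreasing and $x\preceq q$.

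Let $I$ be an interval of the final partition, $m=|I|$, and $E_I=\sum_{i\in I}E_i$.
Take an ONB $g_1,\ldots,g_m$ of the range of $E_I$ made of eigenvectors of $E_I\rho E_I$.
Its Fourier transform
\[
f_j=\frac{1}{\sqrt m}\sum_{l=1}^{m}\mathrm{e}^{2\pi\mathrm{i}jl/m}g_l,\qquad j\in[m],
\]
is an ONB of the same space. As $\bra{g_l}\rho\ket{g_{l'}}=0$ for $l\neq l'$,
\[
\bra{f_j}\rho\ket{f_j}=\frac1m\sum_{l=1}^{m}\bra{g_l}\rho\ket{g_l}=\frac1m\tr{\rho E_I},
\]
which is the value of $q$ on $I$.
Let $(Q_i)_{i\in I}$ be the projectors onto $f_1,\ldots,f_m$, so that $\sum_{i\in I}Q_i=E_I$.
Doing this for every $I$ defines $\cQ\in P(\cS)$ with $\tr{\rho Q_i}=q_i$.
Since $q$ is constant on each interval, $\cQ[\rho]=\sum_iq_iQ_i=\sum_iq_iE_i$.
\end{proof}

\subsection{Combining the steps}
\label{sec:combine}

If $x\preceq y$ and $w_1\geq\cdots\geq w_n\geq w_{n+1}=0$, summation by parts gives
\begin{equation}
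\sum_{i=1}^{n}w_i(y_i-x_i)=\sum_{k=1}^{n}(w_k-w_{k+1})\sum_{i\leq k}(y_i-x_i)\geq0.
\label{eqn:abel}
\end{equation}

Let $\cP\in P(\cH)$.
Relabel its outcomes so that $\tr{\tau P_1}\geq\cdots\geq\tr{\tau P_n}$, which leaves $\cP[\rho]$ unchanged.
Take $\cE$ from Lemma~\ref{lem:gs}, and then $\cQ$ and $q$ from Lemma~\ref{lem:avg}. The two lemmas give
\begin{equation}
\bigl(\tr{\rho P_i}\bigr)_i\preceq\bigl(\tr{\rho E_i}\bigr)_i\preceq q
\qquad\text{and}\qquad
\bigl(\tr{\tau P_i}\bigr)_i\preceq\bigl(\tr{\tau E_i}\bigr)_i.
\end{equation}
Apply \eqref{eqn:abel} to the relation for $\rho$ with weights $w_i=\tr{\tau P_i}$, and then to the relation for $\tau$ with weights $w_i=q_i$:
\begin{equation}
\trbig{\tau\cP[\rho]}
=\sum_{i=1}^{n}\tr{\rho P_i}\,\tr{\tau P_i}
\leq\sum_{i=1}^{r}q_i\,\tr{\tau P_i}
\leq\sum_{i=1}^{r}q_i\,\tr{\tau E_i}
=\trbig{\tau\cQ[\rho]}.
\end{equation}
Together with \eqref{eqn:easy}, this proves \eqref{eqn:main} and Theorem~\ref{thm:main}. \qed

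\section{An example}

Orthogonalization alone can lower the objective, which is why the averaging step is needed.
Let $\cH=\C^3$ with standard basis $e_1,e_2,e_3$, and take $\cS=\mathrm{span}(e_1,e_2)$, $\tau=\ket{e_1}\bra{e_1}$ and $\rho=\ket{e_2}\bra{e_2}$.
Let $\cP$ measure in the ONB
\[
u_1=\tfrac{1}{\sqrt2}(1,0,1),\qquad
u_2=\tfrac12(1,\sqrt2,-1),\qquad
u_3=\tfrac12(1,-\sqrt2,-1).
\]
The outcome distributions of $\tau$ and $\rho$ are $(\frac12,\frac14,\frac14)$ and $(0,\frac12,\frac12)$, so $\tr{\tau\cP[\rho]}=\frac14$.
Lemma~\ref{lem:gs} returns the basis $e_1,e_2$, for which $\tr{\tau\cE[\rho]}=0$.
Lemma~\ref{lem:avg} then replaces $x=(0,1)$ by $q=(\frac12,\frac12)$ and returns the measurement in the basis $(e_1\pm e_2)/\sqrt2$, for which $\tr{\tau\cQ[\rho]}=\frac12$.

\end{document}
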